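# Learning linear rules in special cases: the optimal coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Juba asked whether linear threshold functions can be learned under disjunctive conditions. In this problem, some $k$-DNF event over $n$ Boolean attributes has probability at least $\mu$, and on that event the label is exactly a linear threshold function. We must find an event, together with a predictor that is accurate on it. For every constant $k$, and assuming $\mathsf{NP}\neq\mathsf{RP}$, we determine how much of the probability $\mu$ a polynomial-time algorithm can retain, up to a factor $n^\gamma$ for any constant $\gamma>0$.

1. With a $k$-DNF event and a polynomial threshold predictor of degree $1\le j\le k+1$, a simple algorithm retains an $\Omega(n^{-(k+1-j)})$ fraction of $\mu$.
2. Our main theorem is that this exponent is optimal for every $j\le k$, unless $\mathsf{NP}=\mathsf{RP}$. This holds even if $\mu=1-o(1)$ and the predictor need only beat random guessing by a constant.
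3. With a $k$-DNF event and an unrestricted predictor, essentially all of $\mu$ can be retained. With an unrestricted event and a linear threshold predictor, the optimal fraction is $1/2$, unless $\mathsf{NP}=\mathsf{RP}$.
4. Under the same assumption, the pigeonhole algorithm for distribution-free dense conditional linear regression has the optimal exponent, and noisy majority functions on the Boolean cube cannot be weakly learned by threshold functions of any constant degree.

## 1 Introduction

Suppose that one linear rule is exactly right on 99% of a data set, and that this 99% has a simple description. How much of it can an efficient algorithm find?

This is an instance of *learning in special cases*, proposed by Juba [11] as a generalization of conditional distribution search. The examples $(x,b)$ come from an arbitrary distribution, and no simple rule need describe all of them. We seek a *condition* $c$ and a *predictor* $h$ such that

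(i) $h(x)$ almost always equals $b$ when $c(x)=1$, and

(ii) the event $c(x)=1$ is as probable as possible.

For a constant predictor, Juba showed that the elimination algorithm finds a $k$-DNF condition with no loss of probability. The first question left open there is whether linear threshold functions can be learned under such conditions, perhaps by a linear program that chooses the two representations together. Juba also asked about the two *semi-proper* versions, in which only one of the representations is restricted.

The formulation in [11] allows a polynomial loss of probability, and some such loss is easy to achieve. A $k$-DNF has $O(n^k)$ terms, so one of them carries an $\Omega(n^{-k})$ fraction of its probability, and we can fit a rule to each term separately. But the resulting special case may be tiny even when the true one is nearly everything. The substance of the question is therefore the size of the loss.

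Juba later analyzed this "pigeonhole" algorithm for linear regression, and posed improving on it as a challenge [12, Section 4]. Nearly all of the probability can be recovered when the rule has a constant number of nonzero coefficients [12, 10], or under assumptions about the distribution of the data within the terms [3, 13]. To our knowledge, the case of dense rules and arbitrary distributions has remained open.

We show that the pigeonhole algorithm is essentially optimal in that case. More generally, we find the rate at which probability can be bought with a more complicated predictor: each additional degree in a polynomial threshold function (PTF) is worth a factor of $n$, until all of the probability is recovered at degree $k+1$. The table gives the best fraction of $\mu$ attainable in polynomial time. Optimality assumes $\mathsf{NP}\ne\mathsf{RP}$, and in the first two rows it is up to a factor $n^\gamma$.

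| Condition returned | Predictor returned | Fraction of $\mu$ |
|---|---|---|
| $k$-DNF | linear threshold function | $n^{-k}$ |
| $k$-DNF | PTF of degree $j\le k$ | $n^{-(k+1-j)}$ |
| $k$-DNF | PTF of degree $k+1$, or unrestricted | $1$ |
| unrestricted | linear threshold function | $1/2$ |

The algorithms are simple extensions of the pigeonhole algorithm. Our main contribution is the matching lower bound.

The closest earlier lower bounds concern agnostic learning of halfspaces. Feldman et al. [8] (for real attributes) and Guruswami and Raghavendra [9] (for Boolean attributes) showed that it is NP-hard to find a halfspace with accuracy $1/2+\epsilon$, even when one with accuracy $1-\epsilon$ exists. Following Diakonikolas et al. [6], Bhattacharyya, Ghoshal, and Saket [2] extended this to PTFs of any constant degree, for real attributes. These results bound a predictor's accuracy on the whole distribution. Here we must bound it on every simple event down to a prescribed, polynomially small probability.

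Our proof borrows several ideas. We use the linear equations that Arora et al. [1] derive from Label Cover. As in [8, 9], we take random combinations of equations and turn each into two nearby points with opposite labels. A union bound over randomly chosen tests, in the style of Zuckerman [16], yields the exponent. The remaining work is to make the tests sound against polynomials (Section 3), and to transfer them to Boolean attributes using Minsky–Papert symmetrization [14] (Section 4).

## 2 Degree versus coverage

We write $[\,\cdot\,]$ for the indicator of a statement. A PTF of degree $j$ is a function $[p(x)\ge0]$, where $p$ is a real polynomial of degree at most $j$. The following is Definition 10 of [11] for linear threshold functions under $k$-DNF conditions, with the loss of probability made explicit. Throughout, $k$ is a constant.

**Definition 1 (Conditional learning with coverage $\alpha$)** *We are given $\mu,\epsilon,\delta$ and i.i.d. examples from a distribution $D$ over $\{0,1\}^n\times\{0,1\}$. We are promised that some $k$-DNF $c^*$ and linear threshold function $h^*$ satisfy $\Pr[c^*(x)=1]\ge\mu$ and $\Pr[h^*(x)=b\mid c^*(x)=1]=1$. An algorithm achieves* coverage $\alpha$ *if it runs in time polynomial in $n,1/\mu,1/\epsilon,1/\delta$ and, with probability at least $1-\delta$, returns efficiently evaluable $c$ and $h$ such that*

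1. $\Pr[h(x)=b\mid c(x)=1]\ge1-\epsilon$, *and*
2. $\Pr[c(x)=1]\ge(1-\epsilon)\alpha\mu$.

We may assume that $n\geq k$ and that every term has exactly $k$ literals, on distinct variables. For $1\le j\le k+1$, call the first $k+1-j$ literals of a term its *head*, and the other $j-1$ its *tail*. Algorithm 1 fits a rule to each term and then merges the rules that share a head. For $j=1$ it is the analogue for classification of the pigeonhole algorithm of [12].

```
input  : Examples (x^(1), b^(1)), ..., (x^(m), b^(m)); a degree j
output : A k-DNF c and a degree-j PTF h
begin
    forall terms T of k literals do
        By linear programming, seek an affine function l_T with
        (2b^(i) - 1) l_T(x^(i)) >= 1 whenever T(x^(i)) = 1.
        Keep T if there is one.
    end
    forall heads H do
        c_H := OR of the kept terms with head H
        p_H := sum of tail_T * l_T over the kept terms T with head H
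    end
    Choose H so that c_H is satisfied by the most examples.
    return c = c_H and h = [p_H >= 0].
end
```

Algorithm 1: Merging by heads

**Theorem 2** *For $1\le j\le k+1$, Algorithm 1 with polynomially many examples achieves coverage $(2n)^{-(k+1-j)}$, returning a $k$-DNF and a PTF of degree $j$.*

**Proof:** Let $\alpha=(2n)^{-(k+1-j)}$, and assume $\epsilon\le1/2$. Every term of $c^*$ is kept, and there are at most $1/\alpha$ heads. So the empirical probability of the returned $c$ is at least $\alpha$ times that of $c^*$.

Suppose an example satisfies $c_H$. Then it satisfies $H$, so it satisfies a term with head $H$ exactly when it satisfies that term's tail. Hence $p_H$ has a nonzero summand on this example, and every nonzero summand has the correct sign. Thus $h$ makes no empirical errors on $c$.

The events "$c(x)=1$" and "$c(x)=1$ and $h(x)\ne b$" range over a class of VC-dimension $O(n^{k+1})$. By uniform convergence [15], polynomially many examples estimate all of their probabilities to within $\zeta=\epsilon\alpha\mu/2$, with probability $1-\delta$. Then
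$$\Pr[c]\ge\alpha(\mu-\zeta)-\zeta\ge(1-\epsilon)\alpha\mu \quad\text{and}\quad \Pr[c\wedge h\ne b]\le\zeta\le\epsilon\Pr[c].\qquad ■$$

Algorithm 1 makes no use of the promise that the *same* rule works on every term of $c^*$. Our main theorem shows that no efficient algorithm can use this promise to improve the exponent.

**Theorem 3** *Fix integers $1\le j\le k\le k'$ and a real $\gamma>0$. There are a constant $\kappa>0$ and a randomized polynomial-time reduction from 3-CNF formulas $\varphi$ to samplers for distributions $D$ over $\{0,1\}^n\times\{0,1\}$ such that, with probability $1-o(1)$, the following hold.*

1. *If $\varphi$ is satisfiable, there are a $k$-DNF $c^*$ with $\Pr[c^*]\ge1-1/\log n$ and a set $S$ of attributes such that every example satisfying $c^*$ has*
$$\sum_{i\in S}x_i-\frac{|S|}2=2b-1 .$$
*In particular, on $c^*$ the label is the majority of the attributes in $S$.*
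2. *If $\varphi$ is unsatisfiable, then for every $k'$-DNF $c$ with $\Pr[c]\ge n^{-(k+1-j)+\gamma}$, and every Boolean function $h$ of at most $n^\kappa$ PTFs of degree $j$,*
$$\Pr[h(x)=b\mid c(x)=1]\le\frac12+n^{-\kappa}.$$

The sampler makes uniform choices from finite sets, which fair coins can simulate with exponentially small error. We prove Theorem 3 in Sections 3 and 4.

**Corollary 4** *Let $1\le j\le k$ and $\gamma>0$ be constants. Unless $\mathsf{NP}=\mathsf{RP}$, no algorithm that returns a DNF of constant width and a PTF of degree $j$ achieves coverage $n^{-(k+1-j)+\gamma}$. This holds even for $\mu=1-1/\log n$ and any fixed $\epsilon<1/2$.*

**Proof:** Apply Theorem 3 with $\gamma/2$. Run the algorithm on $D$ with $\delta=1/10$, rejecting if it exceeds its time bound or returns something of the wrong form. Then estimate $\Pr[c]$ and $\Pr[c\wedge h=b]$ from fresh examples. The guarantee of Definition 1 and the conclusion of part 2 are separated by an inverse polynomial, so these estimates decide $\varphi$ with bounded error. Hence $\mathsf{NP}\subseteq\mathsf{BPP}$, which implies $\mathsf{NP}=\mathsf{RP}$. ■

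## 3 Hardness with integer attributes

We divide the domain into $\Theta(n^k)$ cells, each described by one term, and give each cell its own random system of linear equations. When $\varphi$ is satisfiable, one linear form solves almost all of the systems. When it is not, a polynomial can be sensitive to the label in only about as many cells as it has relevant coefficients.

From now on, implied constants may depend on $j,k,k'$, and $\gamma$.

An instance of *Label Cover* consists of a bipartite multigraph $(U,V,E)$, a distribution on $E$, an alphabet $\Sigma$, and a (possibly partial) map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling of the vertices satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. The *value* is the largest probability with which a labeling satisfies a random edge.

**Theorem 5 (Dinur and Steurer [7])** *For every constant $C$, given a Label Cover instance with at most $N$ vertices, edges, and labels, it is NP-hard to distinguish value $1$ from value at most $(\log N)^{-C}$.*

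Apply this reduction to $\varphi$ with $C=7$, and write $\lambda=\log N$. We may assume that $N$ is large and, by adding labels that satisfy no edge, that $|\Sigma|=N$.

We work in $\mathbb R^d$, $d\le N^2+1$, with a basis vector $\mathbf e_0$ and a basis vector $\mathbf e_{w,\sigma}$ for each vertex $w$ and label $\sigma$. The *hard vectors* are
$$\sum_{\sigma}\mathbf e_{v,\sigma}-\mathbf e_0\quad(v\in V),\qquad\qquad \sum_{\sigma':\,\pi_e(\sigma')=\sigma}\mathbf e_{u,\sigma'}-\mathbf e_{v,\sigma}\quad(e=(u,v)\in E,\ \sigma\in\Sigma).$$
A random *soft vector* is $\mathbf e_{w,\sigma}$, where $w$ is a uniformly chosen endpoint of a random edge and $\sigma$ is a uniform label.

If $\varphi$ is satisfiable, let $z^*\in\{0,1\}^d$ be the indicator of a labeling of value $1$, with $z^*_0=1$. Then $z^*$ is orthogonal to every hard vector, and to a random soft vector with probability $1-1/N$. For the other case we need a quantitative version of the argument of [1]. Put $\eta=1/(4N^2)$.

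**Lemma 6** *Suppose $\varphi$ is unsatisfiable, and let $z\in\mathbb R^d$. Then $|\langle z,a\rangle|\ge\eta|z_0|$ holds either for some hard vector $a$, or with probability at least $\lambda^3/N$ for a random soft vector $a$.*

**Proof:** This is trivial if $z_0=0$, so scale to $z_0=1$. Suppose $|\langle z,a\rangle|<\eta$ for all hard $a$, and let $\mathcal L_w=\{\sigma:|z_{w,\sigma}|\ge\eta\}$.

Consider an edge $e=(u,v)$. Since $\sum_\sigma z_{v,\sigma}\ge1/2$, some $\sigma$ has $|z_{v,\sigma}|\ge1/(2N)$. The sum of $z_{u,\sigma'}$ over $\sigma'\in\pi_e^{-1}(\sigma)$ then has absolute value at least $1/(2N)-\eta\ge1/(4N)$. So some such $\sigma'$ lies in $\mathcal L_u$. Thus $\mathcal L_u\times\mathcal L_v$ contains a pair satisfying $e$.

The probability in the lemma is $\mathbb E_e[|\mathcal L_u|+|\mathcal L_v|]/(2N)$. Suppose it is less than $\lambda^3/N$. By Markov's inequality, with probability at least $1/2$ an edge has $|\mathcal L_u|+|\mathcal L_v|\le4\lambda^3$, and hence $|\mathcal L_u||\mathcal L_v|\le4\lambda^6$. Labeling each vertex uniformly from its list then gives value at least $1/(8\lambda^6)>\lambda^{-7}$, a contradiction. ■

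**Tests.** A random *test* $\tau=(a_1,\dots,a_t)$ lists all of the hard vectors, followed by $t_0=\lceil N\lambda^{-3/2}\rceil$ independent soft vectors. Thus $t\le2N^2$. We also write $a_0=\mathbf e_0$.

A polynomial of degree at most $j$ on $\mathbb R^d$ can be written uniquely as
$$q(Y)=q(0)+\sum_{s=1}^jQ_s(Y,\dots,Y),$$
where $Q_s$ is a symmetric $s$-linear form. We say that $\tau$ *catches* $q$ if, for all $1\le s\le j$ and all $i_2,\dots,i_s\in\{0,\dots,t\}$,
$$\max_{1\le i\le t}|Q_s(a_i,a_{i_2},\dots,a_{i_s})|\ \ge\ \eta\,|Q_s(a_0,a_{i_2},\dots,a_{i_s})|.\tag{1}$$
Otherwise $\tau$ *misses* $q$. The constant term of $q$ plays no role in this definition.

**Cells.** Let $n_0$ be a constant power of $N$, to be fixed in Section 4. There are $G=n_0^k$ *cells* $g\in\{1,\dots,n_0\}^k$. We encode $g$ by $k$ groups of $n_0$ *selector* attributes, where the $i$th group has a single $1$, in position $g_i$. The reduction chooses an independent random test $\tau_g$ for each cell. These are its only random choices.

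Call a family $(q_g)$ of polynomials of degree at most $j$ on $\mathbb R^d$ *admissible* if the coefficient of each nonconstant monomial in $q_g$ is, as a function of $g$, a polynomial of degree at most $j-1$ in the selector attributes. The constant terms may be arbitrary. The nonconstant parts of an admissible family depend linearly on at most
$$P=(d+1)^j(kn_0+1)^{j-1}$$
real parameters.

**Lemma 7** *Suppose $\varphi$ is unsatisfiable. With probability $1-o(1)$ over the tests, every admissible family has fewer than $P$ cells $g$ in which $\tau_g$ misses $q_g$.*

**Proof:** First fix one polynomial $q$ and one choice of $s,i_2,\dots,i_s$. Condition on the soft vectors among $a_{i_2},\dots,a_{i_s}$. This fixes the linear form $Q_s(\cdot,a_{i_2},\dots,a_{i_s})$ and leaves at least $t_0-j\ge t_0/2$ independent soft vectors. By Lemma 6, inequality (1) fails with probability at most
$$(1-\lambda^3/N)^{t_0/2}\le\exp(-\lambda^{3/2}/2).$$
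Summing over the choices of indices, a random test misses $q$ with probability at most
$$\nu=j(t+1)^{j-1}\exp(-\lambda^{3/2}/2)=N^{-\omega(1)}.$$

Next we reduce to finitely many families. Let $\mathcal A$ consist of $\mathbf e_0$, the hard vectors, and all possible soft vectors. Let $Q_{g,s}$ denote the forms associated with $q_g$. For each cell $g$, each $s\le j$, and each $a\in\mathcal A$ and $\mathbf u\in\mathcal A^{s-1}$, consider the two quantities
$$Q_{g,s}(a,\mathbf u)\pm\eta\,Q_{g,s}(\mathbf e_0,\mathbf u).$$
Altogether these are $W=N^{O(1)}$ linear functions of the parameters, and they do not depend on the chosen tests. Their signs determine, for every cell $g$ and every possible test, whether that test catches $q_g$. By the standard bound on the faces of a hyperplane arrangement, the number of their sign vectors in $\{-,0,+\}^W$ is at most
$$\sum_{i\le P}2^i\binom Wi\le(2W+1)^P.$$

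Fix one family for each sign vector. The tests are independent, so a fixed family is missed in $P$ or more cells with probability at most $(G\nu)^P$. The total probability of failure is therefore at most $((2W+1)G\nu)^P$. This is $o(1)$, since $W$ and $G$ are polynomial in $N$. ■

**Examples.** Given a test $\tau$ and a positive integer $K$, draw $r$ uniformly from $\{0,\dots,K-1\}^t$, and put
$$Y^{\pm}=\sum_{i=1}^tr_ia_i\pm\mathbf e_0 .\tag{2}$$
The point $Y^+$ will be a positive example and $Y^-$ a negative one. A polynomial that is caught by $\tau$ almost never separates them.

**Lemma 8** *There is a constant $C_1$, depending only on $j$, such that the following holds for $K=N^{C_1}$. If $\tau$ catches $q$, then*
$$\Pr_r\big[\,[q(Y^+)\ge0]\ne[q(Y^-)\ge0]\,\big]\le1/N.$$

We use the inequality of Carbery and Wright [4]: if $f$ is a nonzero polynomial of degree at most $j$ and $\rho$ is uniform on a convex body, then $\Pr[|f(\rho)|\le\theta\|f\|_2]=O(j\theta^{1/j})$ for all $\theta>0$. Here $\|f\|_2^2=\mathbb E[f(\rho)^2]$, and the implied constant is absolute.

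**Proof:** Let $B_s$ be the largest value of $|Q_s(a_{i_1},\dots,a_{i_s})|$ with all indices in $\{1,\dots,t\}$. By (1) and symmetry, any index equal to $0$ can be replaced by a nonzero index while retaining an $\eta$ fraction of the absolute value. Repeating this gives
$$|Q_s(a_{i_1},\dots,a_{i_s})|\le\eta^{-j}B_s\qquad\text{for all }i_1,\dots,i_s\in\{0,\dots,t\}.\tag{3}$$
Let $B=\max_sB_sK^s$. If $B=0$, then $q(Y^+)=q(Y^-)=q(0)$ and we are done. So suppose $B>0$.

Write $r_i=\lfloor K\rho_i\rfloor$ with $\rho$ uniform on $[0,1)^t$, and let $f(\rho)=q(K\sum_i\rho_ia_i)$. The points $Y^\pm$ and $K\sum_i\rho_ia_i$ are combinations of $a_0,\dots,a_t$ whose coefficients are at most $K$ in absolute value and differ by at most $1$. A product of $s$ such coefficients therefore changes by at most $sK^{s-1}$. By (3),
$$|q(Y^\pm)-f(\rho)|\le\sum_{s=1}^j(t+1)^s\,sK^{s-1}\eta^{-j}B_s\le j^2\Big(\frac{t+1}\eta\Big)^j\frac BK.\tag{4}$$

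The coefficient of $\rho_{i_1}\cdots\rho_{i_s}$ in $f$ is a positive integer times $K^sQ_s(a_{i_1},\dots,a_{i_s})$. So $f$ has a coefficient of absolute value at least $B$. Expand $f$ in the orthonormal products of Legendre polynomials on $[0,1]^t$. At most $(t+1)^j$ of these have degree at most $j$. Each has monomial coefficients bounded in terms of $j$, and each appears in $f$ with weight at most $\|f\|_2$ in absolute value. Hence $B=O((t+1)^j\|f\|_2)$.

The two thresholds can differ only if $|f(\rho)|$ is at most the right side of (4), which is $O(N^{6j}/K)\,\|f\|_2$. By the Carbery–Wright inequality, this has probability $O(N^6K^{-1/j})$. So $C_1=8j$ suffices. ■

## 4 From integer to Boolean attributes

We cannot simply write the coordinates of $Y^\pm$ in binary, since a polynomial in the digits need not be a low-degree polynomial in the numbers. We must also keep the condition from seeing the label. We handle both problems by representing each integer as the slight imbalance of a long random string.

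Let $L=tK$, so that $\|Y^\pm\|_\infty\le L$. Let $R=N^{C_2}\ge4(L+k')$, with $C_2$ fixed below. We use $d$ *blocks* of $2R$ *data* attributes each. An integer vector $Y$ with $\|Y\|_\infty\le L$ is encoded in two steps.

1. In each block $i$, choose a uniformly random set $J_i$ of $2L$ *control* positions. Fill the other positions with a uniformly random string having exactly $R-L$ ones. Call the outcome of this step the *background* $\omega$. It does not depend on $Y$.
2. Fill each $J_i$ with a uniformly random string having exactly $L+Y_i$ ones.

The encoding $x$ is thus uniform among the strings whose $i$th block has $R+Y_i$ ones for every $i$.

For a multilinear polynomial $p$ of degree at most $j$ in the data attributes, let $p_\omega(Y)$ be the expectation of $p(x)$ over step 2. A product of $s$ distinct control bits in block $i$ has expectation
$$\prod_{l=0}^{s-1}\frac{L+Y_i-l}{2L-l},$$
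and different blocks are independent. So $p_\omega$ is a polynomial in $Y$ of degree at most $j$, and it depends linearly on $p$. In general, averaging a polynomial need not preserve its sign. For this encoding it almost always does.

We use a bound on average sensitivity due to Diakonikolas et al. [5]: for each $j$ there is $\beta>0$ such that flipping a uniformly chosen bit of a uniform $m$-bit string changes any given degree-$j$ PTF with probability $O(m^{-\beta})$.

**Lemma 9** *For a sufficiently large constant $C_2$, every such $p$ and $Y$ satisfy*
$$\Pr_{\omega,x}\big[\,[p(x)\ge0]\ne[p_\omega(Y)\ge0]\,\big]\le1/N.$$

**Proof:** Write $h=[p\ge0]$. We first show that exchanging a uniformly chosen $1$ with a uniformly chosen $0$ in block $i$ of $x$ changes $h$ with probability $O(R^{-\beta})$.

Let $m=R-|Y_i|\ge R/2$. Generate block $i$ by choosing $m$ disjoint pairs of positions at random, filling the remaining positions with the majority symbol, and setting each pair to $01$ or $10$ according to a fair bit. Now flip a random one of these $m$ bits. By symmetry, the two strings have the same joint distribution as the strings before and after a random exchange. Given everything except the $m$ bits, $h$ is a degree-$j$ PTF of them, so the sensitivity bound applies.

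Next let $x$ and $x'$ be encodings of $Y$ that share a random background and are otherwise independent. In block $i$ they differ by some number $s_i\le L$ of exchanges. Move from $x$ to $x'$ one block at a time, pairing and ordering the necessary exchanges uniformly at random. Given the numbers $s_i$, the distribution of this path is invariant under permutations of the positions within blocks. So each step is distributed as a random exchange in a uniform encoding, and
$$\Pr[h(x)\ne h(x')]=O(dLR^{-\beta}).\tag{5}$$

Finally fix $\omega$, and let $f=p-p_\omega(Y)$, a function with mean zero on the possible outcomes of step 2. It lies in the space of functions given by polynomials of degree at most $j$ in the control bits. This space has dimension at most $\Delta=(2dL+1)^j$. It is invariant under permutations within the sets $J_i$, and these act transitively on the outcomes. Hence, for an orthonormal basis $(\phi_l)$ of the space, $\sum_l\phi_l^2$ is constant, and so equals the dimension. By Cauchy–Schwarz,
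$$\|f\|_\infty^2\le\Delta\|f\|_2^2\le\Delta\|f\|_\infty\|f\|_1 .$$
The positive and negative parts of $f$ each have mean $\|f\|_1/2$. So each of the events $f\ge0$ and $f\le0$ has probability at least $1/(2\Delta)$. (This is also true if $f$ is identically zero.)

Consequently, for every $\omega$, we have $h(x')=[p_\omega(Y)\ge0]$ with probability at least $1/(2\Delta)$. Since $x$ and $x'$ are independent given $\omega$, the probability in the lemma is at most $2\Delta$ times the probability in (5). That is $O(\Delta dLR^{-\beta})$, which is at most $1/N$ for large $C_2$. ■

Conditions of constant width can hardly see $Y$ at all.

**Lemma 10** *Let $c$ be a $k'$-DNF in the data attributes, and let $C_2$ be a sufficiently large constant. Let $x$ and $x'$ encode any two integer vectors of $\ell_\infty$-norm at most $L$, using a common random background. Then $\Pr[c(x)\ne c(x')]\le1/N$. Moreover, if $c$ is satisfiable, then $\Pr[c(x)=1]\ge4^{-k'}$.*

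**Proof:** Let $x$ encode $Y$. Given $x$, the set $J_i$ consists of $L+Y_i$ uniformly chosen ones and $L-Y_i$ uniformly chosen zeros of block $i$. So each position is a control position with probability at most $2L/(R-L)\le4L/R$.

If $c(x)=1$, take the first term that $x$ satisfies. That term is also satisfied by $x'$ unless it reads a control position. Exchanging the roles of $x$ and $x'$ as well, we get $\Pr[c(x)\ne c(x')]\le8k'L/R\le1/N$.

For the second claim, reveal the attributes of a satisfiable term one at a time. Each takes the required value with conditional probability at least $(R-L-k')/(2R)\ge1/4$. ■

**Proof of Theorem 3:** Fix $K$ and $R$ as above. Choose $n_0$ to be a constant power of $N$ with $n_0\ge2dR$ and $n_0^\gamma\ge N^{2j+1}$. There are $n=kn_0+2dR=\Theta(n_0)$ attributes, so
$$P/G=O(N^{2j}n^{-(k+1-j)}).\tag{6}$$
Choose $\kappa>0$ so that $n^\kappa\le N^{1/3}$.

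Once the tests have been chosen, define a random pair $(x^+,x^-)$ as follows. Draw a uniform cell $g$, the points $Y^\pm$ of (2) for the test $\tau_g$, and an independent background $\omega$. The selector attributes of both strings encode $g$. The data attributes of $x^\pm$ encode $Y^\pm$ with background $\omega$. The distribution $D$ outputs $(x^+,1)$ or $(x^-,0)$, each with probability $1/2$.

*The satisfiable case.* Call a cell *good* if $z^*$ is orthogonal to every vector of its test. A cell fails to be good with probability at most $t_0/N=O(\lambda^{-3/2})$. Since $\log n=O(\lambda)$, Markov's inequality shows that with probability $1-o(1)$, at least a $1-1/\log n$ fraction of the cells are good.

Each cell is described by a conjunction of $k$ selector attributes. Let $c^*$ be the disjunction of these terms over the good cells, and let $S$ be the union of the blocks $i$ with $z^*_i=1$. In a good cell,
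$$\sum_{i\in S}x^\pm_i-\frac{|S|}2=\langle z^*,Y^\pm\rangle=\pm1 .$$
This proves part 1.

*The unsatisfiable case.* Assume that the conclusion of Lemma 7 holds. First consider a single PTF $h_1=[p\ge0]$, where $p$ is multilinear and has degree at most $j$ in all $n$ attributes. Let $p_g$ be its restriction to cell $g$, and let $p_{g,\omega}$ be the corresponding polynomial in $Y$.

A monomial of $p$ that contains a data attribute contains at most $j-1$ selector attributes. The other monomials contribute only to the constant term of $p_{g,\omega}$. So for every $\omega$, the family $(p_{g,\omega})_g$ is admissible. Writing $m_g=\Pr_\omega[\tau_g\text{ misses }p_{g,\omega}]$, we obtain $\sum_gm_g\le P$.

Apply Lemma 9 to $x^+$ and to $x^-$. Apply Lemma 8 whenever $\tau_g$ catches $p_{g,\omega}$, noting that $r$ is independent of $\omega$. Together these give
$$\Pr[h_1(x^+)\ne h_1(x^-)\mid g]\le m_g+3/N.\tag{7}$$

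Now let $h$ be a function of $M$ such PTFs, where $1\le M\le N^{1/3}$, and let $c$ be a $k'$-DNF. Let $\mathcal G$ be the set of cells in which the restriction of $c$ is satisfiable. By Lemma 10,
$$\Pr[c]\ge4^{-k'}|\mathcal G|/G.$$
Put $F=c\cdot(2h-1)$. This function takes values in $\{-1,0,1\}$ and vanishes in the cells outside $\mathcal G$. It can differ on $x^+$ and $x^-$ only if $c$ or one of the $M$ PTFs does. By (7) and Lemma 10,
$$\begin{aligned}
\Pr[c\wedge h=b]-\Pr[c\wedge h\ne b]&=\tfrac12\,\mathbb E[F(x^+)-F(x^-)]\\
&\le\Pr[F(x^+)\ne F(x^-)]\\
&\le\frac{MP}G+\frac{3M+1}N\cdot\frac{|\mathcal G|}G .
\end{aligned}$$
Suppose $\Pr[c]\ge n^{-(k+1-j)+\gamma}$. Dividing by $\Pr[c]$ and using (6), we find
$$2\Pr[h=b\mid c]-1\le O(MN^{2j}n^{-\gamma})+\frac{4^{k'}(3M+1)}N=O(N^{-2/3}).$$
For large $N$ this is at most $N^{-1/3}\le n^{-\kappa}$, which proves part 2. ■

**Discussion.** The two bounds meet because they count the same thing. A monomial of degree $j$ that reads the data has only $j-1$ variables left with which to identify a cell. Algorithm 1 spends them on the tails of terms, and so serves about $n^{j-1}$ terms at once. Lemma 7 shows that, in the unsatisfiable case, no other use of them serves appreciably more cells.

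## 5 Applications

**The semi-proper problems.** Juba [11] singled out the version in which the condition is restricted but the predictor is not. Theorem 2 with $j=k+1$ solves it with coverage $1$. The opposite version also has an exact answer.

**Corollary 11** *With an unrestricted condition and a linear threshold predictor, coverage $1/2$ is achievable. Unless $\mathsf{NP}=\mathsf{RP}$, coverage $1/2+\gamma$ is not achievable for any constant $0<\gamma\le1/2$.*

**Proof:** Run Algorithm 1 with $j=k+1$ to obtain $(c,h)$. Let $v$ be the more common value of $h$ among the examples satisfying $c$. Return the condition $c\wedge[h=v]$ and the constant predictor $v$. This pair makes no empirical errors and retains half of the empirical probability of $c^*$. The uniform convergence argument of Theorem 2 applies to these events too, with $\alpha=1/2$.

Conversely, take the instances of Theorem 3 with $j=1$ and threshold $n^{-k+1/2}$. In the satisfiable case, coverage $1/2+\gamma$ with $\epsilon=\gamma/4$ yields a predictor whose accuracy on all of $D$ is at least
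$$(1-\epsilon)^2(1/2+\gamma)(1-1/\log n)\ge1/2+\gamma/2-o(1).$$
In the unsatisfiable case, part 2 with the always-true condition bounds this accuracy by $1/2+o(1)$. Sampling distinguishes the two cases. ■

**Conditional linear regression.** Here the promise is that a linear function has small mean squared error on a $k$-DNF event of probability at least $\mu$. The pigeonhole algorithm of [12, Section 4] finds a comparably good fit on an event of probability $\Omega(\mu/n^k)$. The next corollary shows that algorithms with nearly full coverage need restrictions of some kind, such as those in [3, 10, 12, 13].

**Corollary 12** *Fix $k\ge1$ and $\gamma>0$. Suppose that $x\in\{0,1\}^n$, $y\in\{-1,1\}$, and that on some $k$-DNF event of probability at least $1-1/\log n$, the value $y$ equals an affine function of $x$ with coefficients of magnitude at most $n$. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm finds, with probability at least $2/3$ for every such distribution, a $k$-DNF $c$ and an affine function $p$ with*
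$$\Pr[c]\ge n^{-k+\gamma}\quad\text{and}\quad\mathbb E[(p(x)-y)^2\mid c]\le1-\gamma .$$

Note that the zero function has error $1$ on every event.

**Proof:** Use Theorem 3 with $j=1$ and $\gamma/2$, and put $y=2b-1$. Part 1 gives the promise. Let $\bar p$ be $p$ clipped to $[-1,1]$, so that
$$\bar p=\frac12\int_{-1}^1\big(2[p\ge\theta]-1\big)\,d\theta .$$
In the unsatisfiable case, part 2 applied to each $[p\ge\theta]$ gives $\mathbb E[y\bar p\mid c]\le2n^{-\kappa}$ whenever $\Pr[c]\ge n^{-k+\gamma/2}$. On the other hand, $(p-y)^2\ge(\bar p-y)^2\ge1-2y\bar p$. So a successful output has $\mathbb E[y\bar p\mid c]\ge\gamma/2$. Since $y\bar p$ is bounded, sampling distinguishes the two cases. ■

**Agnostic learning of halfspaces.** Dropping the condition gives a statement about ordinary learning. Compared with [2], the attributes are Boolean, the advantage is inverse polynomial, and the hypothesis may combine polynomially many PTFs.

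**Corollary 13** *For every constant $j\geq 1$ there is $\kappa>0$ such that the following holds unless $\mathsf{NP}=\mathsf{RP}$. Given examples over $\{0,1\}^n$ on which the majority of some subset of the attributes has accuracy at least $1-1/\log n$, no polynomial-time algorithm finds, with probability at least $2/3$, a circuit on at most $n^\kappa$ degree-$j$ PTFs that has accuracy $1/2+2n^{-\kappa}$.*

**Proof:** Apply Theorem 3 with $k=k'=j$, $\gamma=1/2$, and the always-true condition. Then estimate the accuracy of the output by sampling. ■

## 6 Directions for future work

Our algorithms assume that the rule is exactly right on the special case. The lower bounds of course persist when some errors are allowed. For regression, it would be interesting to determine the joint trade-off among degree, coverage, and the increase in error.

We have not tried to minimize the number of examples. For constant $\mu$ and $\epsilon$, exhaustive search learns a linear threshold function under a disjunctive condition from $O(n)$ examples, whereas fitting a separate rule to each literal involves about $n^2$ parameters. Theorem 3 shows that an efficient algorithm cannot in general find the shared rule, unless $\mathsf{NP}=\mathsf{RP}$. Can it still use the existence of that rule to save examples?

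Finally, the rule in our hard instances has only an inverse polynomial margin, and the data in different cells lie near different subspaces. The positive results for regression in [3, 13] rely on more regularity within the terms. What is the weakest assumption of this kind under which a constant fraction of the special case can be recovered with a single linear rule?
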